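# Global Synchronization of Weakly Driven Inverters with Capacitive Inertia: A Capacitance Bound and an Undervoltage Lockout

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inverters with capacitive inertia in the time domain, on an arbitrary connected network of dynamic resistive-inductive lines. The sources can charge the DC capacitors but are weak: net source currents, DC damping included, and voltage mismatches are of order ε, with ε below a threshold that we do not compute. First, we give an explicit *upper* bound on the capacitances that makes synchronous operation linearly stable. It is exact when all lines have the same R/X ratio. Second, we show that under this bound every solution either synchronizes or almost completely discharges the capacitors. The latter outcome can be stable. Our main result removes it with an undervoltage lockout that uses only the local DC voltage. The network then synchronizes from every initial state, up to errors of order ε. With primary control, or secondary control with anti-windup, it has a globally asymptotically stable synchronous motion.

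## I. Introduction

An inverter with capacitive inertia (ICI) makes its output frequency proportional to the voltage of its DC capacitor. The capacitor then plays the part of a rotor, and the inverter can form a grid without AC measurements [1]–[3]. The scheme is also known as matching control. Monshizadeh et al. [1] proved that secure operating points of ICI networks are locally stable under primary and secondary control, for all capacitances and all positive damping coefficients. They described the lines by lossless phasor equations and left a time-domain analysis for future work.

The phasor description is in doubt because a capacitor stores so little energy. The swing modes can be as fast as the line frequency, so the lines cannot be taken at steady state. Phasor models also give a discouraging global picture: on rings they can have stable circulating flows, however strong the lines are [4]. Two questions thus remain. How large should the capacitors be? Can DC measurements alone synchronize a meshed network from any state?

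In the time domain, global or almost global stability is known for one ICI with a load [3], one machine on an infinite bus [5], and one grid-connected converter with angle feedback [6]. For ICI networks, Jouini and Sun [7] prove local stability under sufficient damping and name the global problem as open. The energy-based multi-machine analyses [8], [9] use damping conditions or redesigned inputs, and [10] gives small-signal certificates with line dynamics. The closest global result is that of Groß et al. [11], who prove almost global stability of virtual oscillator control on arbitrary graphs under explicit conditions. It needs AC current measurements, ideal voltage sources, a common R/X ratio, and control that is slow relative to the lines.

We answer both questions for weakly driven networks, with no lower bound on the DC damping and no assumption that the swing modes are slow. Section II presents the model. Section III derives the capacitance bound for arbitrary R/X ratios. The underlying instability, negative damping by resistance, is classical for one machine [12] and is known to escape reduced models of two [13]. Section IV proves that, under the bound, the network either synchronizes or discharges, and that a local lockout makes it synchronize from every state. Section V obtains exact convergence for the controllers of [1], and Section VI gives examples.

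The global argument rests on one observation. Any lasting disagreement in phase dissipates more power than weak sources can supply, so it drains all the capacitors. This acts as a broadcast to which every inverter can respond alone. The idea of the DC voltage as a network-wide signal appears in [14]. Our response resembles rotor alignment in motor drives, and the ensuing restart resembles absorption in pulse-coupled oscillators [15].

**Notation.** We write $j=\sqrt{-1}$, $x^H$ for the conjugate transpose, $[x]$ for the diagonal matrix with diagonal $x$, and $\mathbf 1$ for the all-ones vector. Scalar functions act entrywise on vectors, and $\lambda_2$ denotes the second smallest eigenvalue.

## II. Network of Inverters with Capacitive Inertia

### A. Model

In the averaged model of [2], inverter $k$ has frequency $\omega_k=\kappa_kv_{{\rm dc},k}$ and inertia $J_k=C_{{\rm dc},k}/\kappa_k^2$. We represent balanced three-phase signals by complex numbers in the stationary frame. The AC voltage is the DC voltage times the modulation signal, so it equals $\psi_k\omega_kz_k$, with $z_k=e^{j\theta_k}$ and $\psi_k$ constant. The switches are ideal, and $\omega_k$ may have either sign.

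The graph is connected, with $n\ge2$ nodes, $m$ lines and incidence matrix $B\in\mathbb R^{n\times m}$. The line inductances and resistances form positive diagonal matrices $L$ and $R$, and $\rho_\ell:=R_\ell/L_\ell$. As in [1], output inductances are lumped into the lines and loads are local. We scale the currents $i\in\mathbb C^m$ so that the nominal value of $\psi_k$ is one, and put $\Psi=[\psi]=I+\varepsilon[\beta]$ with $\beta\in\mathbb R^n$ fixed. The network is

$$
\begin{aligned}
\dot z_k&=j\omega_kz_k,\\
J\dot\omega&=\varepsilon f(\omega,\xi)-\Psi\,\mathrm{Re}([\bar z]Bi),\\
L\,\tfrac{d}{dt}i&=-Ri+B^T\Psi[z]\omega .
\end{aligned}\tag{1}
$$

The term $\varepsilon f$ is the source current minus the DC losses and the local load. Until Section V, $\xi$ is an arbitrary measurable signal with values in a compact set $\Xi$. The stored energy $H=\frac12\omega^TJ\omega+\frac12i^HLi$ satisfies

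$$\dot H=\varepsilon\,\omega^Tf(\omega,\xi)-i^HRi .\tag{2}$$

### B. Sources

Let $J_0=\mathbf 1^TJ\mathbf 1$ and $F(w,\xi)=\mathbf 1^Tf(w\mathbf 1,\xi)$. We require the sources to charge the capacitors at low voltage and to discharge them at high voltage.

**Assumption 1.** The function $f$ is $C^1$, and $\omega^Tf(\omega,\xi)\to-\infty$ as $|\omega|\to\infty$, uniformly on $\Xi$. There are $0<a<b$ such that, for all $\xi\in\Xi$, $F(w,\xi)>0$ if $w\le a$ and $F(w,\xi)<0$ if $w\ge b$.

**Remark 1.** The parameter $\varepsilon$ compares the net source currents with the short-circuit currents. The matrices $J$, $L$, $R$ stay fixed as $\varepsilon\to0$, and our thresholds on $\varepsilon$ depend on them. A net current that stays between two $C^1$ curves can be written as $f_k=(1-\xi_k)\underline f_k(\omega_k)+\xi_k\overline f_k(\omega_k)$ with $\xi_k(t)\in[0,1]$. Hence Section IV covers varying loads and saturating controllers of arbitrarily high gain, provided that this $f$ satisfies Assumption 1.

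## III. The Capacitance Bound

Suppose that all phases lie in an open half circle. Define

$$
\vartheta=\frac{\mathbf 1^TJ\theta}{J_0},\quad w=\frac{\mathbf 1^TJ\omega}{J_0},\quad \delta=\theta-\vartheta\mathbf 1,\quad \nu=\omega-w\mathbf 1,\quad y=e^{-j\vartheta}i .
$$

Then $\dot\vartheta=w$ and $\mathbf 1^TJ\delta=\mathbf 1^TJ\nu=0$. We regard $\zeta=(\delta,\nu,y)$ as a real vector. Its dynamics and those of $w$ do not involve $\vartheta$. Since $\mathbf 1^TB=0$, we have $J_0\dot w=\varepsilon\mathbf 1^Tf-\mathrm{Re}\big((\Psi e^{-j\delta}-\mathbf 1)^TBy\big)$. Expanding (1) therefore gives, uniformly for bounded $w$,

$$
\begin{aligned}
\dot\zeta&=A(w)\zeta+O(|\zeta|^2+\varepsilon),\\
J_0\dot w&=\varepsilon F(w,\xi)+O(|\zeta|^2+\varepsilon|\zeta|),
\end{aligned}\tag{3}
$$

where $A(w)$ is the matrix of the linear system

$$
\dot\delta=\nu,\qquad J\dot\nu=-B\,\mathrm{Re}\,y,\qquad L\dot y=-(R+jwL)y+B^T(\nu+jw\delta).
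$$

Put $\rho_0=\min_\ell\rho_\ell$. For $w>0$, let $W(w)$ be diagonal with entries

$$
W_\ell(w)=1-\frac{(\rho_\ell+\rho_0)(\rho_\ell-\rho_0)^3}{(\rho_\ell^2-\rho_0^2)^2+4w^2\rho_\ell^2}\in(0,1].
$$

The *capacitance bound* is

$$
2(w^2-\rho_0^2)<\lambda_2\big(J^{-1}B\,W(w)L^{-1}B^T\big).\tag{4}
$$

It holds whenever the capacitors are small enough, and for all capacitors if $w\le\rho_0$.

**Theorem 1.** *If (4) holds at $w=b>0$, then $A(w)$ is Hurwitz for all $w\in(0,b]$. If all $\rho_\ell$ are equal, then $W=I$ and the bound is exact. In that case, for $w>0$, $A(w)$ is Hurwitz if and only if (4) holds, and it has an eigenvalue with positive real part if the reverse strict inequality holds.*

*Proof.* Let $\mathrm{Re}\,s\ge0$. Eliminating $\nu$, $\mathrm{Re}\,y$ and $\mathrm{Im}\,y$ shows that $s$ is an eigenvalue of $A(w)$ if and only if some complex $\delta\ne0$ with $\mathbf 1^TJ\delta=0$ satisfies

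$$
s^2J\delta+B[h(s)]L^{-1}B^T\delta=0,\qquad h_\ell(s)=\frac{s(s+\rho_\ell)+w^2}{(s+\rho_\ell)^2+w^2}.\tag{5}
$$

If all $\rho_\ell=\rho$, this means that $s$ is a root of

$$
s^4+2\rho s^3+(\rho^2+w^2+\lambda)s^2+\lambda\rho s+\lambda w^2
$$

for a positive eigenvalue $\lambda$ of $J^{-1}BL^{-1}B^T$. The coefficients are positive, and the third Hurwitz determinant is $\rho^2\lambda\big(\lambda-2(w^2-\rho^2)\big)$. The Routh–Hurwitz criterion gives the claims for equal ratios.

In the general case, suppose that $w>0$ and that $s=j\Omega$ is an eigenvalue, with $\Omega\ge0$. The numbers $\mu_\ell=|(B^T\delta)_\ell|^2/L_\ell$ are not all zero, and (5) yields

$$
\Omega^2\,\delta^HJ\delta=\sum_\ell\mu_\ell h_\ell(j\Omega).\tag{6}
$$

Since $h_\ell(0)>0$, we have $\Omega>0$. With $\tau=w^2-\Omega^2$ and $N_\ell=(\rho_\ell^2-\tau)^2+4w^2\rho_\ell^2$, one computes

$$
\mathrm{Im}\,h_\ell=\frac{\Omega\rho_\ell(\rho_\ell^2-\tau)}{N_\ell},\qquad 2\,\mathrm{Re}\,h_\ell=1-\frac{\rho_\ell^4-\tau^2}{N_\ell}.
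$$

The imaginary part of (6) forces $\tau\ge\rho_0^2$, and hence $w>\rho_0$. Put $\sigma=\sqrt\tau$. Adding $2\sigma/\Omega$ times the imaginary part of (6) to twice its real part gives

$$
2\Omega^2\,\delta^HJ\delta=\sum_\ell\mu_\ell\Big(1-\frac{\rho_\ell-\sigma}{\rho_\ell+\sigma}\cdot\frac{(\rho_\ell^2-\sigma^2)^2}{(\rho_\ell^2-\sigma^2)^2+4w^2\rho_\ell^2}\Big).
$$

The bracket equals $W_\ell(w)$ at $\sigma=\rho_0$. It increases on $[\rho_0,\rho_\ell]$, because both fractions are nonnegative and decreasing there, and it is at least one for $\sigma\ge\rho_\ell$. Hence

$$
2(w^2-\rho_0^2)\,\delta^HJ\delta\ge\sum_\ell\mu_\ell W_\ell(w),
$$

and (4) fails by the Rayleigh principle.

Next, $W_\ell(w)$ has the form $(c_1+4w^2\rho_\ell^2)/(c_2+4w^2\rho_\ell^2)$ with $c_1,c_2\ge0$. So $W_\ell(w)/(w^2-\rho_0^2)$ decreases for $w>\rho_0$, and (4) at $b$ implies (4) on $(0,b]$. Thus $A(w)$ has no imaginary eigenvalue on that interval.

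It remains to find one $w\in(0,b]$ at which $A(w)$ is Hurwitz. Fix $0<w<\min\{\rho_0,b\}$ and lower each $\rho_\ell$ continuously to $\rho_0$. No eigenvalue meets the imaginary axis, since that requires $w>\rho_0$. The final matrix is Hurwitz by the case of equal ratios. ∎

**Remark 2.** Let $E_k=\frac12C_{{\rm dc},k}v_{{\rm dc},k}^{*2}$ be the energy stored at the nominal frequency $\omega^*$. Let $\Gamma$ contain the line capacities $|V|^2/X_\ell$, as in [1]. For a common R/X ratio, (4) at $w=\omega^*$ reads

$$
\lambda_2\big([E]^{-1}B\Gamma B^T\big)>4\omega^*\big(1-(R/X)^2\big).\tag{7}
$$

The restriction does not disappear as $R/X\to0$.

## IV. Global Synchronization

We consider (1) both as it stands and with the following rule.

**Undervoltage lockout.** Fix $0<\omega_-<\omega_+\le a$ and $0<\alpha<1$. Each inverter is in one of two modes.

- A *running* inverter has $|z_k|=1$ and obeys $\dot z_k=j\omega_kz_k$. As soon as $\omega_k\le\omega_-$, it parks.
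- A *parked* inverter holds $z_k=\alpha$. As soon as $\omega_k\ge\omega_+$, it starts running from $z_k=1$.

The last two equations of (1) apply in both modes, and so does (2). The rule needs no communication, clock or AC measurement. Without the lockout, all inverters always run.

**Definition 1.** A solution *synchronizes with constant $C$* if, from some time on, all inverters run, $|\zeta|\le C\varepsilon$ and $w\in[a,b]$.

By (3), such a solution eventually obeys $J_0\dot w=\varepsilon F(w,\xi)+O(\varepsilon^2)$, so the network acts as a single ICI.

### A. Loss-Free States

Assumption 1 is in force throughout. We write $x=(z,\omega,i)$.

**Lemma 1.** *There is $H_0$ such that, for $0<\varepsilon\le1$, every solution exists for all $t\ge0$ and eventually stays in $\mathcal K=\{H\le H_0\}$. In $\mathcal K$, the number of switches per unit time is bounded uniformly in $\varepsilon$.*

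*Proof.* Switching does not change $H$. By (2), $\dot H\le\varepsilon(\omega^Tf-i^HRi)$, and the bracket is below $-1$ for large $H$. On sublevel sets of $H$, the derivative $\dot\omega$ is bounded. Between two switches of inverter $k$, $\omega_k$ must travel at least $\omega_+-\omega_-$. ∎

Call a state *loss-free with frequency $w_0$* if $i=0$, $\omega=w_0\mathbf 1$, and it is of one of three types:

- *running*: $z=e^{j\vartheta}\mathbf 1$, with $w_0\ge\omega_-$ if the lockout is present;
- *parked*: the lockout is present, $z=\alpha\mathbf 1$ and $w_0\le\omega_+$;
- *stalled*: the lockout is absent and $w_0=0$.

In the next two lemmas, $\varepsilon_p\to0$ as $p\to\infty$, and $x_p$ is a solution in $\mathcal K$ for the parameter $\varepsilon_p$ and some signal $\xi_p$.

**Lemma 2.** *(i) Suppose that $\int_0^1|i_p|^2dt\to0$. Along a subsequence, $x_p(t_0)$ converges for some $t_0\in(0,1)$ to a loss-free state with frequency $w_0$, and $(\omega_p,i_p)\to(w_0\mathbf 1,0)$ uniformly on $[0,1]$.*

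*(ii) If $H(x_p(1))-H(x_p(0))\ge-\varepsilon_p^2$, then (i) applies and $0\le w_0\le b$.*

*Proof.* (i) The functions $\omega_p$ and $i_p$ are uniformly Lipschitz. Hence $i_p\to0$ uniformly, and by (1) a subsequence of $\omega_p$ converges uniformly to a constant vector $\omega$.

By Lemma 1, we may also assume that there is a fixed interval on which no $x_p$ switches and the modes do not depend on $p$. On it, a subsequence of $z_p$ converges uniformly to some $z$ that obeys the rules of these modes. Integrating the line equation and passing to the limit gives $B^T[z]\omega=0$. Thus $e(t)=\omega_kz_k(t)$ does not depend on $k$.

If some inverter runs with $\omega_k\neq0$, then $\dot e=j\omega_ke\ne0$. So no inverter is parked, all frequencies are equal, and therefore all phases are equal. Otherwise there are two cases. Without the lockout, $\omega=0$. With the lockout, all inverters are parked, since running ones have $\omega_k\ge\omega_-$, and the $\omega_k$ are again equal.

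(ii) By (2), $\int_0^1|i_p|^2dt=O(\varepsilon_p)$. If $w_0\notin[0,b]$, then $w_0F(w_0,\xi)\le-c<0$ on $\Xi$. For large $p$, (2) then gives $H(x_p(1))-H(x_p(0))\le-c\varepsilon_p/2$, a contradiction. ∎

Let $T_p\in[0,\infty]$ be the first switching time of $x_p$.

**Lemma 3.** *(i) Let $A$ be Hurwitz on $[w_1,b]$, where $0<w_1\le a$. Suppose that $x_p(0)$ converges to a running loss-free state with $w_0\in[w_1,b]$. Then $\zeta_p\to0$ and $w_p\ge\min\{w_0,a\}-o(1)$, uniformly on $[0,T_p)$. For all large $p$ with $T_p=\infty$, $x_p$ synchronizes with a constant $C$ that is independent of the sequence.*

*(ii) If $x_p(0)$ converges to a parked loss-free state, then $T_p<\infty$ for large $p$, and $(\omega_p,i_p)(T_p)\to(\omega_+\mathbf 1,0)$.*

*Proof.* The point $\alpha$ is not on the unit circle, so for large $p$ the modes of $x_p(0)$ are those of its limit. Below, $K$ and $c$ are positive constants that do not depend on the sequence.

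(i) Choose a compact interval $\mathcal I$ that contains $[w_1,b]$ in its interior and on which $A$ is Hurwitz. Let $P(w)$ solve $A^TP+PA=-I$. By (3), $V=\zeta^TP(w)\zeta$ satisfies $\dot V\le-\frac12|\zeta|^2+K\varepsilon^2$ while $w\in\mathcal I$ and $|\zeta|$, $\varepsilon$ are small. Hence, until a switch occurs or $w$ leaves $\mathcal I$,

$$
\begin{aligned}
|\zeta(t)|&\le K\big(e^{-ct}|\zeta(0)|+\varepsilon\big),\\
|J_0\dot w-\varepsilon F(w,\xi)|&\le K\big(e^{-2ct}|\zeta(0)|^2+\varepsilon^2\big).
\end{aligned}\tag{8}
$$

The exponential term in the second line has integral $o(1)$. On $\mathcal I\setminus(a,b)$, $|F|$ is bounded away from zero, so $\varepsilon F$ dominates $K\varepsilon^2$. Consequently $w_p$ falls by at most $o(1)$ during any time span spent below $a$, and rises by at most $o(1)$ during any span spent above $b$. It thus stays in $\mathcal I$, and the first claim follows.

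If $T_p=\infty$, then $e^{-ct}|\zeta_p(0)|\le\varepsilon_p$ after some time. From then on $|\zeta_p|\le2K\varepsilon_p$. Also, whenever $w_p\notin(a,b)$, the derivative $\dot w_p$ is bounded away from zero and points into $[a,b]$. This proves the second claim.

(ii) While all inverters are parked, (3) holds with $\zeta=(\nu,i)$ and the linear part

$$
J\dot\nu=-\alpha B\,\mathrm{Re}\,i,\qquad L\tfrac{d}{dt}i=-Ri+\alpha B^T\nu .
$$

Its energy has derivative $-i^HRi$, and $i\equiv0$ forces $\nu=0$. It is therefore Hurwitz, and (8) holds up to $T_p$. During this time $w\le\omega_+\le a$, so $F\ge c$. If $T_p$ were infinite for a large $p$, then $w_p$ would grow without bound. At time $T_p$ some $\omega_k$ equals $\omega_+$, and $\zeta_p(T_p)\to0$. ∎

### B. Synchronize or Discharge

The first global result concerns unmodified ICIs. It shows that pole slipping and circulating flows cannot persist while the capacitors stay charged.

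**Theorem 2.** *Suppose that Assumption 1 holds and that $A$ is Hurwitz on $(0,b]$, for instance because (4) holds at $b$. For every $\eta>0$ there are $\varepsilon_0,C>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$ and every signal $\xi$, each solution of (1) either synchronizes with constant $C$ or satisfies $\limsup_{t\to\infty}H\le\eta$.*

*Proof.* Take $C$ from Lemma 3 with $w_1=\min\{a,\sqrt{2\eta/J_0}\}$. If no $\varepsilon_0$ exists, there are $\varepsilon_p\to0$ and solutions $x_p$ that satisfy neither alternative. By Lemma 1, we may assume that they lie in $\mathcal K$.

Let $h_p=\limsup_NH(x_p(N))$, where $N$ runs over the integers. Since $\dot H\le O(\varepsilon_p)$, we have $h_p\ge\eta-O(\varepsilon_p)$. Choose $N_p$ with

$$
H(x_p(N_p))\le h_p+\tfrac12\varepsilon_p^2,\qquad H(x_p(N_p+1))\ge h_p-\tfrac12\varepsilon_p^2 .
$$

Lemma 2(ii), applied on $[N_p,N_p+1]$, gives a loss-free limit with $0\le w_0\le b$ and $\frac12J_0w_0^2\ge\eta$. This limit is of the running type, with $w_0\in[w_1,b]$. By Lemma 3(i), the solutions in the subsequence synchronize for large $p$, a contradiction. ∎

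The second alternative can attract an open set of states, as Section VI shows. The lockout is designed to remove it.

### C. Undervoltage Lockout

The main difficulty is the restart. Parked inverters charge slowly and would reach $\omega_+$ at different times. The choice $\alpha<1$ resolves this: the first inverter to start raises its voltage, which pushes the others over the threshold almost at once.

**Theorem 3.** *Suppose that Assumption 1 holds and that $A$ is Hurwitz on $[\omega_-,b]$, for instance because (4) holds at $b$. There are $\varepsilon_0,C>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and every signal $\xi$, every solution of the network with lockout synchronizes with constant $C$. In particular, it switches only finitely often.*

*Proof.* Take $C$ from Lemma 3 with $w_1=\omega_-$. Suppose that there are $\varepsilon_p\to0$ and solutions $x_p$ in $\mathcal K$ that do not synchronize with constant $C$. Say that a state is *reached* if it is the limit of $x_p(t_p)$ for some times $t_p$, along a subsequence. We pass to subsequences and shift time freely.

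*Step 1: a loss-free state with $0\le w_0\le b$ and $\frac12J_0w_0^2\le\limsup_p H(x_p(0))$ is reached.* Since $H\ge0$, there is a first integer $N_p\ge0$ with $H(x_p(N_p+1))-H(x_p(N_p))\ge-\varepsilon_p^2$. Then $H(x_p(N_p))\le H(x_p(0))$, and Lemma 2(ii) applies.

The remaining steps exclude every such state.

*Step 2: no running loss-free state with $\omega_-<w_0\le b$ is reached.* Otherwise, by Lemma 3(i), all frequencies stay above $\min\{w_0,a\}-o(1)>\omega_-$ up to the first switch. So no switch occurs, and $x_p$ synchronizes for large $p$.

*Step 3: no parked loss-free state is reached.* Suppose that one is. By Lemma 3(ii), we can shift time so that the first restart occurs at $t=0$, with $(\omega_p,i_p)(0)\to(\omega_+\mathbf 1,0)$. Since $\dot\omega$ is bounded, there is $T>0$ such that, for large $p$, no inverter parks during $[0,T]$.

Let $s_{p,k}$ be the restart time of inverter $k$, truncated at $T$, and assume $s_{p,k}\to s_k$. At least one $s_k$ is zero. Let $d\in\{0,1\}^n$ mark the inverters with $s_k>0$, and suppose that $d\ne0$.

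On a short interval, $(\omega_p,i_p)$ converges to a solution for $\varepsilon=0$ that starts from $(\omega_+\mathbf 1,0)$. In this solution the marked inverters stay parked and the others run from $z_k=1$. The marked inverters satisfy $\omega_k\le\omega_+$, so $\phi=d^TJ\omega$ satisfies $\phi(t)\le\phi(0)$. On the other hand, $\dot\phi=-\alpha\,d^TB\,\mathrm{Re}\,i$ and $z(0)=\mathbf 1-(1-\alpha)d$. Hence $\dot\phi(0)=0$ and

$$
\ddot\phi(0)=\alpha(1-\alpha)\,\omega_+\,d^TBL^{-1}B^Td>0,
$$

because the graph is connected and $d$ is not a multiple of $\mathbf 1$. This is a contradiction, so $d=0$.

All inverters therefore restart within time $o(1)$, and the running state $(\mathbf 1,\omega_+\mathbf 1,0)$ is reached. This contradicts Step 2.

*Step 4: no running loss-free state with $w_0=\omega_-$ is reached.* Suppose that one is. Since $x_p$ does not synchronize, Lemma 3(i) shows that some inverter parks. At the first such time, $(\omega_p,i_p)\to(\omega_-\mathbf 1,0)$. Shift this time to zero, and assume that $\int_0^1i_p^HRi_p\,dt$ converges.

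If the limit is zero, Lemma 2(i) gives $\omega_p\to\omega_-\mathbf 1$ uniformly on $[0,1]$. The parked inverter then cannot restart in this interval, so the loss-free limit is of the parked type.

If the limit is positive, (2) gives $\limsup_pH(x_p(1))<\frac12J_0\omega_-^2$. Step 1, applied from time one, yields a loss-free state with $w_0<\omega_-$, which is again parked.

Both cases contradict Step 3. Steps 2–4 together contradict Step 1. ∎

**Remark 3.** A parked inverter applies a DC voltage to the network, although $\alpha$ may be as small as desired. The rule therefore suits transformerless networks. It also relies on all inverters labeling their three phases consistently.

## V. Frequency Regulation

### A. Exact Convergence

Now let $\xi$ be a controller state, possibly of dimension zero, with $\dot\xi=\varepsilon g(\omega,\xi)$ and $g\in C^1$. We require $\Xi$ to be forward invariant for every input $\omega(t)$, and we take $\xi(0)\in\Xi$. Merging all inverters into one gives, in the time $\varepsilon t$,

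$$
J_0w'=F(w,\xi),\qquad \xi'=g(w\mathbf 1,\xi).\tag{9}
$$

We abbreviate this as $\pi'=\Phi(\pi)$, where $\pi=(w,\xi)$.

**Assumption 2.** System (9) has an equilibrium $\pi_s=(\omega_s,\xi_s)$, with $\xi_s$ in the interior of $\Xi$, that attracts $[a,b]\times\Xi$ and has a Hurwitz Jacobian $\Phi_s$.

A *synchronous motion* is an equilibrium in the coordinates $(\zeta,\pi)$, and its stability is understood in these coordinates. Along it, all voltages and currents are sinusoids of one frequency.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold. For all small $\varepsilon>0$, there is a synchronous motion within $O(\varepsilon)$ of $(0,\pi_s)$. It is unstable if $A(\omega_s)$ has an eigenvalue with positive real part. Under the hypotheses of Theorem 3, it is locally exponentially stable and attracts every solution of the network with lockout.*

*Proof.* Put $\zeta=\varepsilon X$. While all inverters run, the closed loop has the form

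$$
\dot X=A(w)X+G(\pi)+r_1,\qquad \dot\pi=\varepsilon\big(\Phi(\pi)+r_2\big).\tag{10}
$$

Here $G$ is $C^1$. On compact sets, the remainders $r_1,r_2$ are $O(\varepsilon)$ and tend to zero in $C^1$.

The proof of Theorem 1 shows that $A_s=A(\omega_s)$ is nonsingular. So the equations $A(w)X+G(\pi)=0$ and $\Phi(\pi)=0$ have a nondegenerate zero with $\pi=\pi_s$. It persists as an equilibrium $(X_\varepsilon,\pi_\varepsilon)$ of (10). As $\varepsilon\to0$, the Jacobian there tends to a block triangular matrix with diagonal blocks $A_s$ and $0$. This proves the instability claim.

Now assume the hypotheses of Theorem 3. Then $A_s$ is Hurwitz, since $\omega_s\in(a,b)$. Fix $C'\ge C$ larger than $|X_\varepsilon|+1$ for all small $\varepsilon$, and consider the convex set

$$
\mathcal N=\{|X|\le C',\ |\pi-\pi_s|\le\eta\}.
$$

Write $\tilde X=X-X_\varepsilon$ and $\tilde\pi=\pi-\pi_\varepsilon$. On $\mathcal N$, the mean value theorem gives

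$$
\dot{\tilde X}=A_s\tilde X+o(1)|\tilde X|+O(|\tilde\pi|),\qquad \dot{\tilde\pi}=\varepsilon\big(\Phi_s\tilde\pi+o(1)(|\tilde X|+|\tilde\pi|)\big),
$$

where $o(1)\to0$ as $\eta,\varepsilon\to0$. Let $P_1$ and $P_2$ solve the Lyapunov equations for $A_s$ and $\Phi_s$ with right-hand side $-I$. For $V=\kappa\varepsilon\tilde X^TP_1\tilde X+\tilde\pi^TP_2\tilde\pi$ and some constant $K$,

$$
\varepsilon^{-1}\dot V\le-\kappa|\tilde X|^2-|\tilde\pi|^2+\kappa K|\tilde X||\tilde\pi|+o(1)\big(|\tilde X|^2+|\tilde\pi|^2\big).
$$

Choose $\kappa>0$ with $\kappa K^2\le1$, and then $\eta$ and $\varepsilon$ small. The right-hand side is then negative definite. Thus the equilibrium is exponentially stable, and it attracts every solution that eventually stays in $\mathcal N$.

It remains to show that every solution does so. By Theorem 3, eventually $|X|\le C$ and $\pi\in[a,b]\times\Xi$. By Assumption 2 and compactness, there is $T$ such that (9) maps this set into the $\eta/2$-ball about $\pi_s$ in time $T$. By Gronwall's inequality, for all large $t$, $\pi(t)$ lies within $O(\varepsilon)$ of the time-$T$ image of $\pi(t-T/\varepsilon)$. Hence $|\pi(t)-\pi_s|\le\eta$ for small $\varepsilon$. ∎

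### B. Primary Control

With constant power loads $P_L$ and setpoints $P_m$, the primary controller of [1] corresponds to

$$
f=-D(\omega-\mathbf 1\omega^*)+[r(\omega)](P_m-P_L),\tag{11}
$$

where $D$ is positive diagonal and $r(w)=1/w$. A constant power model is meaningless near zero voltage, so we keep $r(w)=1/w$ only for $w\ge\omega^*/2$. Below this value, we take any positive $C^1$ continuation for which $wr(w)$ is bounded and $r(w)\le4(\omega^*-w)/\omega^{*2}$. One example is $r(w)=2(\omega^*-w)/(w^2+(\omega^*-w)^2)$.

Put $D_0=\mathbf 1^TD\mathbf 1$ and $\Pi=\mathbf 1^T(P_L-P_m)$. As in [1], define

$$
\Delta_N=\omega^{*2}-4\Pi/D_0,\qquad \omega_s=\tfrac12(\omega^*+\sqrt{\Delta_N}).
$$

**Corollary 1.** *Let $\Delta_N>0$ and $0<\omega_-<\omega_+<\omega_s$. The following hold for all small $\varepsilon>0$.*

*(i) If (4) holds at $w=\omega_s$, the network (1), (11) with lockout has a globally asymptotically stable synchronous motion with frequency $\omega_s+O(\varepsilon)$. The same is true whenever $A(\omega_s)$ is Hurwitz and $\omega_-$ is close enough to $\omega_s$.*

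*(ii) If all $\rho_\ell$ are equal and (4) is strictly reversed at $\omega_s$, the synchronous motion of Theorem 4 is unstable.*

*Proof.* We have $\omega^Tf=-\omega^TD\omega+O(|\omega|)$ and $F=D_0(\omega^*-w)-\Pi r(w)$. For $w\le\omega^*/2$, the bound on $r$ and $\Delta_N>0$ give $F>0$. For $w\ge\omega^*/2$,

$$
F=-D_0(w-\omega_s)(w-\omega^*+\omega_s)/w .
$$

So $F$ has the sign of $\omega_s-w$, and $F'(\omega_s)<0$. Assumptions 1 and 2 thus hold with $a=\omega_+$ and any $b>\omega_s$. Both (4) and the Hurwitz property are open conditions in $w$. Take $b$ close to $\omega_s$ and apply Theorems 1 and 4. ∎

For a common R/X ratio and weak sources, one inequality therefore separates global stability from local instability. In particular, larger capacitors can destabilize a weakly damped network, which the phasor model of [1] does not predict.

### C. Secondary Control

Let $Q=[q]>0$ contain the cost coefficients, and let $\mathcal L$ be the Laplacian of a connected undirected communication graph. Put $\bar\xi=\mathbf 1^TP_L/\mathbf 1^TQ^{-1}\mathbf 1$ and choose $\xi_-<\bar\xi<\xi_+$. We use (11) with the controller of [1] and an added anti-windup term:

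$$
P_m=Q^{-1}\xi,\qquad g=-\mathcal L\xi-Q^{-1}[r(\omega)](\omega-\mathbf 1\omega^*)-\varphi(\xi).\tag{12}
$$

The scalar function $\varphi$ is $C^1$, nondecreasing and zero near $\bar\xi$. It also satisfies

$$
|\varphi(\xi_\pm)|\ge\sup_w|r(w)(w-\omega^*)|/\min_kq_k,
$$

which makes $\Xi=[\xi_-,\xi_+]^n$ forward invariant. Assume that $\Delta_N>0$ at $\xi=\xi_-\mathbf 1$. Let $\omega_s^\pm$ be the values of $\frac12(\omega^*+\sqrt{\Delta_N})$ at $\xi=\xi_\pm\mathbf 1$.

**Corollary 2.** *Let $0<\omega_-<\omega_+<\omega_s^-$, and suppose that (4) holds at $w=\omega_s^+$. For all small $\varepsilon>0$, every solution of (1), (11), (12) with lockout and $\xi(0)\in\Xi$ converges to one exponentially stable synchronous motion. Its frequency is exactly $\omega^*$, and $q_kP_{m,k}$ is the same for all $k$.*

*Proof.* The function $F$ increases in each $\xi_k$. By the previous proof, Assumption 1 holds with $a=\omega_+$ and $b$ slightly above $\omega_s^+$.

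For Assumption 2, we use the shifted energy of [1], $V=\frac12J_0(w-\omega^*)^2+\frac12|\xi-\bar\xi\mathbf 1|^2$. Along (9) the terms containing $r$ cancel, and

$$
V'=-D_0(w-\omega^*)^2-\xi^T\mathcal L\xi-(\xi-\bar\xi\mathbf 1)^T\varphi(\xi)\le0 .
$$

On an invariant set with $V'=0$, we have $w=\omega^*$, $\xi\in\mathrm{span}\,\mathbf 1$ and $F=0$. Hence $\xi=\bar\xi\mathbf 1$, and LaSalle's principle gives attraction. The same argument applies to the linearization, which is therefore Hurwitz.

Theorem 4 now gives the convergence. On the limiting motion, $\omega=w\mathbf 1$, $\varphi(\xi)=0$ and $g=0$. The equation $\mathbf 1^Tg=0$ yields $w=\omega^*$, and then $\mathcal L\xi=0$. ∎

## VI. Numerical Examples

**A stable discharged state.** Take a triangle without lockout, with $\beta=0$ and arbitrary $J$ and $L$. Give the lines $\{1,2\}$, $\{2,3\}$, $\{1,3\}$ the conductances $2$, $1$, $1$. Let $f_k=u_k(1-\omega_k/\omega^*)$ with $u=(4,3,3)^T$, which is (11) with $P_m=P_L$.

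Substitute $\omega=\varepsilon\hat\omega$ and $i=\varepsilon z_1\hat\imath$. The angles $\eta_1=\theta_2-\theta_1$ and $\eta_2=\theta_3-\theta_2$ are then slow. With $z$ measured relative to $z_1$, the fast system is

$$
J\tfrac{d}{dt}\hat\omega=u-\mathrm{Re}([\bar z]B\hat\imath),\qquad L\tfrac{d}{dt}\hat\imath=-R\hat\imath+B^T[z]\hat\omega .
$$

At $\eta_1=\eta_2=\pi/2$ we have $z=(1,j,-1)^T$, so $B^T[z]\hat\omega=0$ forces $\hat\omega=0$. The energy argument of Lemma 3(ii) shows that the fast system is Hurwitz. Its steady state solves $M\hat\omega=u$, where $M=\mathrm{Re}([\bar z]BR^{-1}B^T[z])$. At the chosen angles,

$$
M=\begin{pmatrix}3&0&1\\0&3&0\\1&0&2\end{pmatrix},\qquad \hat\omega=\mathbf 1,\qquad M\,d\hat\omega=-\begin{pmatrix}2\,d\eta_1\\2\,d\eta_1+d\eta_2\\d\eta_2\end{pmatrix}.
$$

These angles are thus an equilibrium of the reduced system $\eta'=(\hat\omega_2-\hat\omega_1,\hat\omega_3-\hat\omega_2)$. Its Jacobian is

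$$
\frac1{15}\begin{pmatrix}2&-8\\16&-4\end{pmatrix},
$$

which is Hurwitz. An equilibrium at which both the fast and the reduced Jacobians are Hurwitz persists and is exponentially stable for small $\varepsilon$ [16, Ch. 2]. The triangle therefore has a stable motion with $\omega=\varepsilon\mathbf 1+O(\varepsilon^2)$, even when (4) holds. Unmodified ICIs need not synchronize almost globally.

**The size of the bound.** The five-inverter ring of [1] stores $E=(500,486,352,1800,4950)$ J. Take $|V|=300$ V and $50$ Hz, and assume $R/X=0.3$. The right-hand side of (7) is then about $1144\ \mathrm s^{-1}$.

The Rayleigh quotient of the centered fifth unit vector bounds the left-hand side by $830\ \mathrm s^{-1}$, so (7) fails. If the last two capacitors are reduced to $500$ J, the left-hand side is at least $(6\cdot10^5)(2-2\cos72^\circ)/500>1650\ \mathrm s^{-1}$, and (7) holds.

The bound is thus active at realistic parameter values. This calculation does not decide stability for the damping used in [1], because we have not evaluated $\varepsilon_0$.

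## VII. Conclusion

For weakly driven ICI networks with dynamic lossy lines, we gave an upper bound on the capacitances that is exact for a common R/X ratio. Below it, every solution synchronizes or discharges. A lockout based on the local DC voltage removes the second outcome on every connected graph, and the primary and secondary controllers then stabilize the network globally. It remains open to compute $\varepsilon_0$, to make it uniform as the capacitances tend to zero, and to include filter capacitors and AC current limits.
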